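\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\he}{\widehat{\epsilon}}
\newcommand{\sg}{\widehat{\nabla} g}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{A Simpler Analysis of SGD against Smooth Algorithmic Adversaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Fiez, Jin, Netrapalli and Ratliff: if the
max-player in $\min_x\max_y f(x,y)$ responds with smooth algorithms, then stochastic
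subgradient descent (SGD) finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ steps.
Existing proofs follow Davis and Drusvyatskiy and compare every iterate with its proximal
point. We give a self-contained proof that constructs no proximal point. A subgradient of the
objective is exactly the gradient of its Moreau envelope at an explicitly shifted point, so the
textbook analysis of SGD for smooth functions applies. The resulting bound is that of Davis
and Drusvyatskiy, constants included. It gives the theorem with the numerical constant $32$
where $16$ is printed, and we show by an example that the statement with $16$ is false.
\end{abstract}

\section{Introduction}
Our subject is the game $\min_x\max_y f(x,y)$ with no convexity in $x$ and no concavity in
$y$, as it arises in training generative adversarial networks and robust classifiers. Since the
inner problem is intractable, Fiez, Jin, Netrapalli and Ratliff~\cite{fiez} let the max-player
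run $k$ smooth algorithms and keep the best answer. The min-player then faces a nonsmooth
but weakly convex loss $g$. Their main theorem \cite[Theorem~1]{fiez} says that SGD on $g$
drives the gradient of the Moreau envelope
\[
M(x)=\inf_u\ \{g(u)+\ell\norm{u-x}^2\}
\]
below $\epsilon$ in $O(\epsilon^{-4})$ steps. Here $\ell$ is the weak convexity constant.

The proof in~\cite{fiez} invokes a theorem of Davis and Drusvyatskiy~\cite{dd18}, whose
argument is the simplest earlier one we know. It is built around the proximal point $\hat x$,
the minimizer in the definition of $M(x)$. One must show that $\hat x$ exists, that $M$ is
differentiable with $\nabla M(x)=2\ell(x-\hat x)$, and that the proximal subproblem grows
quadratically away from $\hat x$. A recursion then bounds the auxiliary quantity
$g(x)-g(\hat x)-\frac\ell2\norm{x-\hat x}^2$, and these facts turn it into a gradient norm.

\textbf{This work} goes in the opposite direction. Instead of solving for the gradient of $M$
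at a given point, we take a given subgradient $v$ of $g$ at $x$ and write down a point where
it is the gradient of $M$:
\begin{equation}\label{eq:shift}
v=\nabla M\Big(x+\frac{v}{2\ell}\Big).
\end{equation}
This is checked by expanding one square. The map $\nabla M$ is $2\ell$-Lipschitz, because
$\ell\norm{\cdot}^2\pm M$ are both convex. Hence
\begin{equation}\label{eq:align}
\norm{\nabla M(x)-v}\le\norm v,\qquad\text{that is,}\qquad
\ip{\nabla M(x)}{v}\ge\tfrac12\norm{\nabla M(x)}^2 .
\end{equation}
The descent lemma for $M$ now finishes the proof, as in smooth optimization.

The proximal point, its gradient formula, strong convexity and the auxiliary quantity all
disappear. So do the Fenchel conjugates, Danskin's theorem and the subdifferential formula
for a maximum that appear in~\cite{fiez}. From convex analysis we need only that finite
convex functions have supporting hyperplanes, and that suprema and partial infima preserve
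convexity. The whole proof consists of Appendices~\ref{app:prelim} and~\ref{app:sgd}, takes
about a page, and relies on no cited result.

One correction is necessary. The theorem in~\cite{fiez} is printed with the constant $16$ in
its iteration count, whereas the result it invokes yields $32$. We prove it with $32$, with the
same hypotheses, step size and conclusion. Proposition~\ref{prop:constant} shows that every
constant below $18$ fails. That example and the short treatment of the proximal algorithm in
Section~\ref{sec:prox} are supplements, and the main proof uses neither.

\section{Related Work}
\textbf{Weakly Convex Optimization.} The $O(\epsilon^{-4})$ rate for SGD and the use of $M$
as a potential are due to Davis and Drusvyatskiy~\cite{dd18,dd19}. We keep their potential,
and inequality~\eqref{eq:align} is implicit in their proof. A variant replaces quadratic growth by
the optimality condition at $\hat x$ and hypomonotonicity of the subdifferential; see
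\cite[Section~2.2]{dd18} and, for a recent account, \cite[Appendix~A]{liu}. The rate is optimal
for general weakly convex functions~\cite{lipan,liu}.

\textbf{Regularity of the Moreau Envelope.} The individual facts that we use are known. The
smoothness of functions that are both semiconvex and semiconcave underlies Lasry--Lions
regularization~\cite{ll,bernard,cs}. Weak convexity of envelopes is derived from joint convexity
in, for example,~\cite{gao}. The sharp Lipschitz constant of $\nabla M$ appears in
\cite[Lemma~2.5]{ddsaddle}. Identity~\eqref{eq:shift} is the classical description of the inverse
of the proximal map~\cite{moreau,renaud}. Our contribution is to combine~\eqref{eq:shift} with
the sharp constant, which removes proximal points from the analysis of SGD. We have not seen
this argument elsewhere.

\textbf{Smooth Stochastic Optimization.} Our last step is the standard descent argument for
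smooth nonconvex SGD~\cite{gl}. Using smoothness to control a gradient taken at a shifted
point is familiar from the study of sharpness-aware minimization~\cite{af}.

\section{Preliminaries}\label{sec:prelim}
We work in the setting of~\cite{fiez}. Norms are Euclidean for vectors and operator norms for
matrices. The max-player has algorithms $\cA_1,\dots,\cA_k$, where $\cA_i$ maps
$x\in\R^{d_1}$ and a random seed $z_i$ to a point of $\R^{d_2}$. The seeds
$z=(z_1,\dots,z_k)$ are independent, and all maps are measurable.

\begin{assumption}\label{ass:f}
The function $f:\R^{d_1}\times\R^{d_2}\to\R$ satisfies $|f|\le B$. The maps $f$, $\nabla f$ and
$\nabla^2f$ are Lipschitz with constants $G$, $L$ and $\rho$, respectively.
\end{assumption}

\begin{assumption}\label{ass:alg}
For all $i$ and $z_i$, the map $\cA_i(\cdot,z_i)$ is $G'$-Lipschitz and has an $L'$-Lipschitz
Jacobian.
\end{assumption}

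Our upper bounds do not use the condition on $\nabla^2 f$. The loss $g$ of the min-player is
given by
\[
g_{z,i}(x)=f(x,\cA_i(x,z_i)),\qquad g(x)=\E_z\Big[\max_{i\in[k]}g_{z,i}(x)\Big].
\]
Thus $|g|\le B$. We put $\hG=G(1+G')$ and $\hL=L(1+G')^2+GL'$.

\begin{definition}
Let $\ell>0$. A vector $v$ is an \emph{$\ell$-subgradient} of $g$ at $x$ if
\begin{equation}\label{eq:sub}
g(u)\ge g(x)+\ip{v}{u-x}-\tfrac\ell2\norm{u-x}^2\qquad\text{for all }u.
\end{equation}
We call $g$ \emph{$\ell$-weakly convex} if it has an $\ell$-subgradient at every point. Its
\emph{Moreau envelope} is $g_{1/2\ell}(x)=\inf_u\{g(u)+\ell\norm{u-x}^2\}$, and $x$ is
\emph{$\epsilon$-stationary} if $\norm{\nabla g_{1/2\ell}(x)}\le\epsilon$.
\end{definition}

If $g$ is $\ell$-weakly convex, then~\eqref{eq:sub} exhibits $g+\frac\ell2\norm{\cdot}^2$ as a
supremum of affine functions, so this function is convex. The first lemma below is a fact of
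calculus. For twice differentiable $F$, its hypothesis just says $\norm{\nabla^2F}\le2\ell$.

\begin{lemma}\label{lem:calc}
Let $F:\R^d\to\R$ be such that $\ell\norm{\cdot}^2+F$ and $\ell\norm{\cdot}^2-F$ are convex.
Then $F$ is differentiable, $\nabla F$ is $2\ell$-Lipschitz, and
\begin{equation}\label{eq:taylor}
|F(u)-F(x)-\ip{\nabla F(x)}{u-x}|\le\ell\norm{u-x}^2\qquad\text{for all }x,u.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:env}
Let $g$ be bounded below and $\ell$-weakly convex, and let $M=g_{1/2\ell}$.
\begin{enumerate}
\item[(a)] The functions $\ell\norm{\cdot}^2\pm M$ are convex, so Lemma~\ref{lem:calc}
applies to $M$.
\item[(b)] If $v$ is an $\ell$-subgradient of $g$ at $x$, then $\nabla M(x+v/(2\ell))=v$.
\end{enumerate}
\end{lemma}

The exact constant $2\ell$ matters here. The constant $6\ell$ provided by
\cite[Lemma~3]{fiez} would not give~\eqref{eq:align}.

\section{Main Results}
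Section~\ref{sec:oracle} describes the stochastic subgradients, and Section~\ref{sec:sgd}
states the main theorem. Section~\ref{sec:prox} applies the same lemmas to deterministic
adversaries.

\subsection{Stochastic subgradients of $g$}\label{sec:oracle}
Given $x$, draw $z$ and let
\[
\sg(x)=\sum_{i\in[k]}\lambda_i\nabla g_{z,i}(x),
\]
where $\lambda$ is any measurably chosen probability vector supported on the indices that
maximize $g_{z,i}(x)$.

\begin{lemma}\label{lem:oracle}
Under Assumptions~\ref{ass:f} and~\ref{ass:alg}, each $\nabla g_{z,i}$ is $\hL$-Lipschitz and
bounded in norm by $\hG$. Moreover, $\norm{\sg(x)}\le\hG$, and $\E[\sg(x)]$ is an
$\hL$-subgradient of $g$ at $x$. In particular, $g$ is $\hL$-weakly convex.
\end{lemma}

\subsection{Convergence of SGD}\label{sec:sgd}
\paragraph{Algorithm 1 (SGD).} Start from $x_0$. For $s=0,\dots,S$, draw fresh seeds and set
$x_{s+1}=x_s-\eta\sg(x_s)$. Output $\bar x=x_s$ for an independent, uniformly random
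$s\in\{0,\dots,S\}$.

\begin{theorem}[{\cite[Theorem~1]{fiez}}, with the constant corrected]\label{thm:sgd}
Let Assumptions~\ref{ass:f} and~\ref{ass:alg} hold, and put
$\Delta=g_{1/2\hL}(x_0)-\inf g\le2B$. For every $\eta>0$, the output of Algorithm~1 satisfies
\begin{equation}\label{eq:rate}
\E\norm{\nabla g_{1/2\hL}(\bar x)}^2\le\frac{2\Delta}{\eta(S+1)}+2\hL\hG^2\eta .
\end{equation}
In particular, if $\eta=(2B/[\hL\hG^2(S+1)])^{1/2}$ and $S+1\ge32B\hL\hG^2\epsilon^{-4}$, then
$\E\norm{\nabla g_{1/2\hL}(\bar x)}^2\le\epsilon^2$.
\end{theorem}

Inequality~\eqref{eq:rate} is exactly the bound \cite[Corollary~2.2]{dd18} on which
\cite{fiez} relies. Under the printed condition $S\ge16B\hL\hG^2\epsilon^{-4}$, it gives
$\sqrt2\,\epsilon^2$ in place of $\epsilon^2$. No other proof can recover the printed constant.

\begin{proposition}\label{prop:constant}
For every $0<C<18$ there exist an instance satisfying Assumptions~\ref{ass:f}
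and~\ref{ass:alg}, a point $x_0$, an accuracy $\epsilon>0$ and an integer
$S=CB\hL\hG^2\epsilon^{-4}$ with the following property. Algorithm~1, run with
$\eta=(2B/[\hL\hG^2(S+1)])^{1/2}$, has deterministic iterates, meets no ties, and satisfies
$\norm{\nabla g_{1/2\hL}(x_s)}>\epsilon$ for all $s=0,\dots,S$.
\end{proposition}

\subsection{The proximal algorithm for deterministic adversaries}\label{sec:prox}
Suppose that the $\cA_i$ are deterministic, so that $g=\max_ig_i$. Fix $\ell\ge\hL$; the
choice in~\cite{fiez} is $\ell=\hL+k\hG$.

\paragraph{Algorithm 2 (proximal algorithm).} Let $\he=\epsilon^2/(64\ell)$. For
$s=0,\dots,S$, put $\phi_s(u)=g(u)+\ell\norm{u-x_s}^2$ and find $x_{s+1}$ with
$\phi_s(x_{s+1})\le\inf\phi_s+\he/4$. If $\phi_s(x_{s+1})\ge g(x_s)-3\he/4$, stop and output
$x_s$.

\begin{theorem}\label{thm:prox}
Let Assumptions~\ref{ass:f} and~\ref{ass:alg} hold, and let $S\ge200\ell B\epsilon^{-2}$. Then
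Algorithm~2 outputs a point $x_s$ with $\norm{\nabla g_{1/2\ell}(x_s)}\le\epsilon$. Each
iteration can be carried out with $J=\lceil\log_{3/2}(1+64\hG^2/\epsilon^2)\rceil$ evaluations
of each pair $(g_i,\nabla g_i)$ and $J$ convex quadratic programs.
\end{theorem}

The first assertion is the convergence guarantee of \cite[Theorem~2]{fiez}. That theorem also
counts gradients for two inner solvers, an accelerated minimax method and a cutting plane
method, which we do not reanalyze. We use Nesterov's gradient method for a maximum of smooth
functions \cite[Section~2.3]{nesterov} instead; the same linearization appears in~\cite{tjno}.
The total is $O(\ell B\epsilon^{-2}\log(\hG/\epsilon))$ gradients of each $g_i$, which is within
both counts in~\cite{fiez}.

\section{Conclusion}
In expectation, SGD against smooth algorithmic adversaries follows the gradient of a smooth
function, evaluated at a shifted point. The shift is small enough for the usual descent
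argument to work, and this proves the main theorem of~\cite{fiez}. For the prescribed step
size, the best constant in that theorem lies between $18$ and $32$. We do not know its exact
value.

\begin{thebibliography}{99}
\bibitem{af} M.~Andriushchenko and N.~Flammarion. Towards understanding sharpness-aware
minimization. In \emph{ICML}, 2022.
\bibitem{bernard} P.~Bernard. Lasry--Lions regularization and a lemma of Ilmanen.
arXiv:1001.3129, 2010.
\bibitem{cs} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi
Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{dd18} D.~Davis and D.~Drusvyatskiy. Stochastic subgradient method converges at the
rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.
\bibitem{dd19} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly
convex functions. \emph{SIAM J. Optim.}, 29(1), 2019.
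\bibitem{ddsaddle} D.~Davis and D.~Drusvyatskiy. Proximal methods avoid active strict saddles
of weakly convex functions. arXiv:1912.07146, 2019.
\bibitem{fiez} T.~Fiez, C.~Jin, P.~Netrapalli, and L.~J. Ratliff. Minimax optimization with
smooth algorithmic adversaries. arXiv:2106.01488, June 2021.
\bibitem{gao} L.~L. Gao, J.~J. Ye, H.~Yin, S.~Zeng, and J.~Zhang. Moreau envelope based
difference-of-weakly-convex reformulation and algorithm for bilevel programs.
arXiv:2306.16761, 2023.
\bibitem{gl} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex
stochastic programming. \emph{SIAM J. Optim.}, 23(4), 2013.
\bibitem{ll} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces.
\emph{Israel J. Math.}, 55, 1986.
\bibitem{lipan} J.~Li and S.~Pan. Optimal oracle complexity for weakly convex optimization.
arXiv:2608.03246, 2026.
\bibitem{liu} K.~Liu. Randomized parallel complexity of weakly convex optimization.
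arXiv:2611.07675, 2026.
\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bull. Soc. Math. France}, 93, 1965.
\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.
\bibitem{renaud} M.~Renaud, A.~Leclaire, and N.~Papadakis. On the Moreau envelope properties
of weakly convex functions. arXiv:2509.13960, 2025.
\bibitem{tjno} K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh. Efficient algorithms
for smooth minimax optimization. arXiv:1907.01543, 2019.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Supporting hyperplanes of the two convex functions at $x$ give vectors $p,q$ with
\[
\ip ph-\ell\norm h^2\le F(x+h)-F(x)\le\ip qh+\ell\norm h^2\qquad\text{for all }h.
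\]
Letting $h\to0$ along $p-q$ forces $p=q$. So $F$ is differentiable and~\eqref{eq:taylor} holds.

Now fix $x\ne x'$. By~\eqref{eq:taylor}, the tangent planes of $F$ at $x$ and $x'$ differ at $u$
by at most $\ell\norm{u-x}^2+\ell\norm{u-x'}^2$. On the sphere with diameter $[x,x']$, this
bound equals $\ell\norm{x-x'}^2$. The difference of the two planes is affine, so its maximum
minus its minimum on that sphere is $\norm{\nabla F(x)-\nabla F(x')}\,\norm{x-x'}$. This
product is therefore at most $2\ell\norm{x-x'}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
(a) The envelope is finite, since $\inf g\le M\le g$. Expanding squares gives
\begin{align*}
\ell\norm x^2-M(x)&=\sup_u\ \big\{2\ell\ip xu-\ell\norm u^2-g(u)\big\},\\
\ell\norm x^2+M(x)&=\inf_u\ \big\{g(u)+\tfrac\ell2\norm u^2+\tfrac\ell2\norm{u-2x}^2\big\}.
\end{align*}
The first is a supremum of affine functions of $x$. The second is a partial infimum of a
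function that is jointly convex in $(x,u)$. Both are therefore convex.

(b) Let $x'=x+v/(2\ell)$. For every $u$, inequality~\eqref{eq:sub} gives
\[
g(u)+\ell\norm{u-x'}^2=g(u)-\ip v{u-x}+\ell\norm{u-x}^2+\ell\norm{x'-x}^2
\ \ge\ g(x)+\ell\norm{x'-x}^2 .
\]
So the paraboloid $g(x)+\ell\norm{\cdot-x}^2$, which lies above $M$ by the definition of $M$,
touches $M$ at $x'$. The two gradients agree there, and $\nabla M(x')=2\ell(x'-x)=v$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:sgd}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Let $\omega(x)=(x,\cA_i(x,z_i))$, so that $\nabla g_{z,i}=(D\omega)^\top(\nabla f\circ\omega)$.
The first factor is bounded by $1+G'$ and is $L'$-Lipschitz. The second is bounded by $G$ and
is $L(1+G')$-Lipschitz. So the product is bounded by $\hG$ and is $\hL$-Lipschitz, and
$\norm{\sg(x)}\le\hG$. If $i$ is a maximizing index at $x$, then Taylor's formula gives
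\[
\max_jg_{z,j}(u)\ \ge\ g_{z,i}(u)\ \ge\
\max_jg_{z,j}(x)+\ip{\nabla g_{z,i}(x)}{u-x}-\tfrac{\hL}2\norm{u-x}^2 .
\]
Averaging with the weights $\lambda_i$ and taking expectations yields~\eqref{eq:sub} with
$v=\E[\sg(x)]$ and $\ell=\hL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $M=g_{1/2\hL}$, and let $\E_s$ denote expectation given the history up to $x_s$. By
Lemma~\ref{lem:oracle}, $v_s=\E_s[\sg(x_s)]$ is an $\hL$-subgradient at $x_s$. By
Lemma~\ref{lem:env},
\[
\norm{\nabla M(x_s)-v_s}=\big\|\nabla M(x_s)-\nabla M\big(x_s+v_s/(2\hL)\big)\big\|
\le\norm{v_s}.
\]
Squaring gives $\ip{\nabla M(x_s)}{v_s}\ge\frac12\norm{\nabla M(x_s)}^2$. Hence,
by~\eqref{eq:taylor},
\[
\E_s[M(x_{s+1})]\le M(x_s)-\eta\ip{\nabla M(x_s)}{v_s}+\hL\hG^2\eta^2
\le M(x_s)-\tfrac\eta2\norm{\nabla M(x_s)}^2+\hL\hG^2\eta^2 .
\]
Take expectations, sum over $s=0,\dots,S$, and use $M\ge\inf g$ to obtain~\eqref{eq:rate}. For
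the stated $\eta$, each of the two terms in~\eqref{eq:rate} is at most
$(8B\hL\hG^2/(S+1))^{1/2}\le\epsilon^2/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:constant}}
In the example, one block of the iterate stays on a small sphere around a kink of $g$ and
contributes about $2\eta$ to $\norm{\nabla M}^2$. It enters a new coordinate at each step, as in
classical lower bounds~\cite{ny}. One further coordinate descends a long slope and contributes
about $\eta$.

\begin{proof}
\textbf{Parameters.} We take $G=L=1$ and constant algorithms, so $G'=L'=0$ and $\hG=\hL=1$.
Write $M=g_{1/2}$. Since $\sqrt{C/2}<3$, we can fix $\theta\in(\frac12,1)$ with
\[
\kappa:=(2\theta-1)^2\Big(\frac{2\theta^2}{2-\theta}+\theta\Big)>\sqrt{C/2}.
\]
Given $\eta\in(0,\frac12)$ and $N=S+1$, set $B=N\eta^2/2$, which makes $\eta$ the prescribed
step size. Set $\epsilon^4=CB/S$. Then $\epsilon^2=\eta\sqrt{CN/(2S)}<\kappa\eta$ for large $N$.
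It suffices to arrange that $\norm{\nabla M(x_s)}^2\ge\kappa\eta$ for $s=0,\dots,S$.

\textbf{The trajectory.} Write $x=(p,w)\in\R^{N+1}\times\R$, and let $e_0,\dots,e_N$ be the
standard basis of $\R^{N+1}$. Put $\gamma=1-(2-\theta)\eta$, $r=\theta\eta/\sqrt{1-\gamma^2}$
and $c=\sqrt{\theta\eta}$. Then $2\theta^2\eta/(2-\theta)\le4r^2\le4\eta$. Define
\[
p_0=-re_0,\qquad p_{s+1}=\gamma p_s-\theta\eta e_{s+1},\qquad w_s=(s-N/2)\eta c .
\]
The vectors $p_s$ are distinct, have norm $r$ and nonpositive entries, and satisfy
$p_s\perp e_{s+1}$. We use one function $g_a$ for each of the $k=2N$ vectors
$a\in\{2p_j+\theta e_{j+1},\ 2\theta p_j:\ 0\le j\le S\}$, and $g=\max_ag_a$. Below we construct
these functions so that
\begin{equation}\label{eq:pieces}
g_a(p,w)=\ip ap-\tfrac\theta2\norm p^2-cw
\quad\text{on a neighborhood of }\{\norm p\le r,\ |w|\le N\eta c/2+1\}.
\end{equation}
The choice $a=2p_s+\theta e_{s+1}$ gives $\ip a{p_s}=2r^2$, and every other choice gives less.
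So at $(p_s,w_s)$ the algorithm uses the gradient $((2-\theta)p_s+\theta e_{s+1},-c)$. Started
at $(p_0,w_0)$, its iterates are $x_s=(p_s,w_s)$.

At the point $(0,w_s+c/2)$ all the $g_a$ are equal, so $(2\theta p_s,-c)$ is a $1$-subgradient
there by Lemma~\ref{lem:oracle}. Lemma~\ref{lem:env}(b) gives
$\nabla M(\theta p_s,w_s)=(2\theta p_s,-c)$. As $\nabla M$ is $2$-Lipschitz,
\[
\norm{\nabla M(x_s)}\ge\sqrt{4\theta^2r^2+c^2}-2(1-\theta)r
\ge(2\theta-1)\sqrt{4r^2+c^2}\ge\sqrt{\kappa\eta}.
\]

\textbf{Meeting the assumptions.} Choose a smooth $\sigma:\R\to[0,1]$ that equals $1$ on
$(-\infty,0]$ and $0$ on $[3,\infty)$, with $-\frac12\le\sigma'\le0$. Let $\tau$ be the smooth odd
function with $\tau'(t)=\sigma(\log|t|)$ for $t\ne0$. Then $\tau(t)=t$ on $[-1,1]$, $\tau'$ has
compact support, $0\le\tau'\le1$, and $-1\le2t\tau''(t)\le0$. Choose also a smooth $b$ with
$|b'|,|b''|\le c$, such that $b(w)=-cw$ for $|w|\le N\eta c/2+2$ and $b'(w)=0$ for
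$|w|\ge N\eta c/2+4$. Then $|b|\le\theta B+4c$. For $K,\delta>0$, define
\[
g_a(p,w)=K\tau\Big(\frac{\ip ap}{K}\Big)
-\theta\delta^2\tau\Big(\frac{\norm p^2}{2\delta^2}\Big)+b(w).
\]
With $t=\norm p^2/(2\delta^2)$, the Hessian of $\delta^2\tau(t)$ in $p$ has eigenvalues
$\tau'(t)$ and $\tau'(t)+2t\tau''(t)$, both in $[-1,1]$. Since $\norm a\le\theta+2r\le3$, we get
\[
\norm{\nabla^2g_a}\le\theta+c+O(1/K),\qquad
\norm{\nabla g_a}\le\theta+2r+c+O(\delta),\qquad
|g_a|\le\theta B+4c+O(K+\delta^2),
\]
with absolute implied constants. Choose $K$ large and $\delta$ small, then $\eta$ small, and
finally $N$ large. The three bounds are then strictly below $1$, $1$ and $B$. Moreover
$r<\delta$ and $3r<K$, which gives~\eqref{eq:pieces}.

Number these functions $g_1,\dots,g_k$. Let $\chi:\R\to[0,1]$ be smooth and supported in
$(-\frac12,\frac12)$, with $\chi(0)=1$. Set
\[
f(x,y)=\sum_{i=1}^k\chi(y/R-i)\,g_i(x),\qquad\cA_i\equiv Ri .
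\]
Then $f(x,\cA_i)=g_i(x)$, and the summands have disjoint supports in $y$. All first and second
derivatives that involve $y$ tend to zero uniformly as $R\to\infty$, and all third derivatives are
bounded. So for large $R$, Assumption~\ref{ass:f} holds with the given $B$, with $G=L=1$, and
with a finite $\rho$.
\end{proof}

\section{Proofs for Section~\ref{sec:prox}}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
Let $M=g_{1/2\ell}$, so that $\inf\phi_s=M(x_s)$. An iteration that does not stop lowers $g$ by
more than $3\he/4$. There are at most $8B/(3\he)<200\ell B\epsilon^{-2}$ such iterations, so the
algorithm stops. When it does, $g(x_s)-M(x_s)\le\he$. By the definition of $M$
and~\eqref{eq:taylor}, for every $h$,
\[
g(x_s)+\ell\norm h^2\ge M(x_s+h)\ge M(x_s)+\ip{\nabla M(x_s)}h-\ell\norm h^2 .
\]
Taking $h=\nabla M(x_s)/(4\ell)$ gives $\norm{\nabla M(x_s)}^2\le8\ell\he\le\epsilon^2$.

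To carry out an iteration, start at $u_0=x_s$ and let $u_{j+1}$ minimize
\[
\max_{i\in[k]}\big\{g_i(u_j)+\ip{\nabla g_i(u_j)}{u-u_j}\big\}
+\tfrac\ell2\norm{u-u_j}^2+\ell\norm{u-x_s}^2 .
\]
This is a convex quadratic program with $k$ linear constraints. By Lemma~\ref{lem:oracle}, its
objective lies between $\phi_s(u)$ and $\phi_s(u)+\ell\norm{u-u_j}^2$. Since
$\phi_s-\frac\ell2\norm{\cdot}^2$ is convex, every $u$ satisfies
\[
\phi_s(u_{j+1})\le\phi_s\big(\tfrac23u_j+\tfrac13u\big)+\tfrac\ell9\norm{u-u_j}^2
\le\tfrac23\phi_s(u_j)+\tfrac13\phi_s(u).
\]
So each step multiplies the gap $\phi_s(u_j)-\inf\phi_s$ by at most $2/3$. As $g$ is
$\hG$-Lipschitz, the initial gap is at most $\sup_{t\ge0}(\hG t-\ell t^2)=\hG^2/(4\ell)$. After $J$
steps it is at most $\epsilon^2/(256\ell)=\he/4$.
\end{proof}

\end{document}
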